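\documentclass[reqno,11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Quick Simulation Random Fields for All Strictly Attainable Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu, Kouritzin and Newton constructed discrete random fields that have prescribed marginals and covariances and can be simulated in one pass, under the assumption that a certain formula produces probabilities. We replace that assumption by one which is necessary up to an arbitrarily small loss. If some distribution has the given marginals and has covariances $\beta$ between neighbors, then in any site order there is a one pass field with exactly these marginals and exactly the covariances $(1-\eps)\beta$. When the marginal probabilities are bounded below and no site has more than $\Delta$ neighbors, each site consults $O(\eps^{-1}\log(2\Delta))$ earlier sites, however many sites there are. The orders in $\Delta$ and in $\eps$ are each optimal. On lattices, attainability on boxes of side $O(1/\eps)$ suffices, and the field can be chosen Markov, finitely dependent and computable in linear time. It is simulated by a raster scan whose window has the optimal radius $O(1/\eps)$.
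\end{abstract}

\maketitle

\section{Introduction}\label{se:intro}

In image synthesis, classification and risk modeling, a discrete random field is often described only by the probability mass function (pmf) at each site and the covariances between nearby sites. One then wants realizations of some field that fits this description. Fitting a Gibbs distribution and running a Markov chain requires repeated sweeps of the sites and in general gives only approximate samples. It is preferable to visit each site once and to draw its state given the states on a small \emph{base set} of earlier sites.

Wu, Kouritzin and Newton \cite[Proposition 2.1]{WKN} gave an explicit formula for such conditional probabilities. Their fields were applied to classification in \cite{KNW14} and studied further in \cite{K15}. The result has three limitations. First, it assumes that the formula takes values in $[0,1]$, and this can exclude most of the possible covariances (Example \ref{ex:range}). Second, the base set is one connected component of the earlier neighbors, and covariances with the other earlier neighbors are not matched. Third, a site must consult every earlier site with which its covariance is matched, so that base sets can be as large as the neighborhoods.

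Other approaches concern mostly binary states. Gaussian thresholding \cite{EP} and linear conditional probabilities \cite{Qaqish} reach only part of the possible range. Sch\"afer \cite{Schafer} proposes generalized linear conditionals in order to cover the whole range. These depend on the entire past, and fitting them exactly involves sums over all past configurations. The linear program of Wong and Ben Chaouch \cite{WB} treats every feasible target on $N$ sites, but it has $2^N$ variables, and their sequential variant is restricted to configurations with few ones. For translation invariant data on the plane lattice, Wang and Navascu\'es \cite{WN} use randomly shifted tilings to turn a solution on a box of side $n$ into a global field with error $O(1/n)$. That field depends on a hidden global shift.

In this paper we show that one pass simulation from small base sets places essentially no restriction on the covariances. By Proposition \ref{prop:main}, whenever $\beta$ is attained by any distribution at all, $(1-\eps)\beta$ is attained exactly, on all pairs of neighbors, by a one pass field in any prescribed order. The size of the base sets is logarithmic in the size of the neighborhoods and does not depend on $N$. By Proposition \ref{prop:lattice}, on an image the base sets can be kept inside a window of fixed radius and the field can be computed in linear time. We know of no earlier result that covers this range of covariances with base sets bounded independently of $N$, even for the square lattice.

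The idea is to build a field from latent variables and then to store each latent variable in the states of a few sites, from which later sites can read it. For storage we use syndromes of the Hamming code, as in the matrix encoding of Crandall and Westfeld \cite{Westfeld} from steganography. Correcting the statistics of the carrier is also an idea from that subject \cite{Provos}. Our version controls all one- and two-site laws exactly. We also use three familiar devices: approximation of a distribution by an empirical sample, reduction of its support by Carath\'eodory's theorem (as in \cite{WB}), and cutting a graph at random radii or shifts \cite{Baker,LS,WN}. The main difficulty is that no single sample of bounded size need be accurate on all pairs of neighbors. We therefore combine samples of increasing sizes, and show that the earlier sites always have room to store what the later ones need.

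Section \ref{se:notation} fixes the notation and states the two main results. Section \ref{se:algorithm} describes the algorithm for lattices, and Section \ref{se:applications} gives two applications. Section \ref{se:constraints} proves the lower bounds. The main results are proved in Section \ref{se:appendix}, the Appendix.

\section{Notation and Background}\label{se:notation}

Let $S$ be a set of $N$ \textbf{sites} with a \textbf{neighborhood system} $\partial$, so that $s\notin\partial(s)$, and $t\in\partial(s)$ exactly when $s\in\partial(t)$. A pair of neighbors is an \textbf{edge}. We assume that $1\le|\partial(s)|\le\Delta$ for all $s$. Each site has a finite state space $\mathbf X_s\subset\mathbb R$ with at least two elements, and a pmf $\pi_s$ on it such that
\[
\pi_s(x)\ge p>0\qquad(s\in S,\ x\in\mathbf X_s).
\]
Thus $p\le1/2$ and $d=\max_s|\mathbf X_s|\le1/p$. Write $\mathcal X_B=\prod_{s\in B}\mathbf X_s$. As in \cite{WKN}, a \textbf{random field} is a strictly positive pmf on $\mathcal X_S$. It is \textbf{Markov} for a neighborhood system if the conditional law at each site, given all other states, depends only on the states of its neighbors. The law of $(X_s,X_t)$ under a pmf $\mu$ is denoted by $\mu_{s,t}$.

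\begin{defn}
Numbers $\beta=\{\beta_{s,t}\}$ indexed by the edges are \textbf{attainable} on $B\subseteq S$ if some pmf $\mu$ on $\mathcal X_B$ has marginals $\pi_s$, $s\in B$, and has covariance $\beta_{s,t}$ on every edge inside $B$. We then say that $\mu$ \textbf{attains} $\beta$. They are \textbf{strictly attainable} if $\beta/(1-\eps)$ is attainable for some $\eps\in(0,1)$. When $B$ is not mentioned, $B=S$.
\end{defn}

The attainable $\beta$ form a convex polytope, and every interior point of it is strictly attainable.

\begin{defn}
A pmf $\Pi$ on $\mathcal X_S$ is \textbf{one pass simulatable} in the order $s_1,\dots,s_N$, with \textbf{base sets} $A_{s_i}\subseteq\{s_1,\dots,s_{i-1}\}$, if
\begin{equation}\label{eq:factor}
\Pi(x)=\prod_{i=1}^N\Pi(X_{s_i}=x_{s_i}\mid X_{A_{s_i}}=x_{A_{s_i}}).
\end{equation}
\end{defn}

This is the factorization of \cite{WKN} when no portion of the field is known in advance, except that we do not require $A_s$ to be a connected subset of $\partial(s)$. There are no hidden variables in \eqref{eq:factor}.

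\begin{prop}\label{prop:main}
Suppose that $\beta$ is attainable, that $0<\eps<1$, and that $s_1,\dots,s_N$ is any ordering of $S$. Then there is a random field $\Pi$ with marginals $\{\pi_s\}$ and
\[
\mathrm{cov}(X_s,X_t)=(1-\eps)\beta_{s,t}\qquad\text{for every edge }\{s,t\},
\]
which is one pass simulatable in this order with
\begin{equation}\label{eq:size}
|A_s|\le\frac{1400}{\eps p}\left(1+\frac{\log\Delta}{\log(1/(\eps p))}\right)\qquad(s\in S).
\end{equation}
Moreover, for any $\mu$ attaining $\beta$, the field can be chosen so that $\Pi_{s,t}=(1-\eps)\mu_{s,t}+\eps\,\pi_s\otimes\pi_t$ on every edge.
\end{prop}

For images, let $S=\prod_{i=1}^D\{0,\dots,n_i-1\}$ with the distance $\max_i|s_i-t_i|$, where now $s_i$ is the $i$th coordinate of $s$. Let $\partial_\ell(s)$ consist of the other sites within distance $\ell$ of $s$. The \textbf{raster order} is the lexicographic order in which the first coordinate runs fastest and the last slowest. For $D=2$ this is the image space of \cite{WKN}.

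\begin{prop}\label{prop:lattice}
For all $D,\ell\in\mathbb N$ there is a constant $C=C(D,\ell)$ with the following property. Let $0<\eps<1$ and $R=\lceil C/(\eps p)\rceil$. Suppose that $\beta$, given on the edges of $(S,\partial_\ell)$, is attainable on every box in $S$ whose sides have at most $R$ sites. Then there is a random field $\Pi$ with marginals $\{\pi_s\}$ and covariance $(1-\eps)\beta_{s,t}$ on every edge such that:
\begin{enumerate}
\item $\Pi$ is one pass simulatable in the raster order, with $A_s\subseteq\partial_R(s)$ and $|A_s|\le3^{D-1}R$;
\item $\Pi$ is Markov for $\partial_R$;
\item the states on two sets at distance greater than $R$ are independent;
\item the conditional probabilities in \eqref{eq:factor} can be computed from $\{\pi_s\}$ and $\beta$ in $O(N)$ arithmetic operations, with a constant depending only on $D,\ell,\eps,p$.
\end{enumerate}
\end{prop}

\begin{rem}
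Applying the propositions to $\beta/(1-\eps)$ matches any strictly attainable $\beta$ exactly. Some points on the boundary of the polytope are left out. Proposition \ref{prop:lower} shows that neither result extends to $\eps=0$, and that the base sets cannot in general be kept inside the original neighborhoods.
\end{rem}

The next example compares this range with that of \cite{WKN}.

\begin{examp}\label{ex:range}
The conditional probabilities of \cite[Proposition 2.1]{WKN} are
\begin{equation}\label{eq:WKN}
\pi_s(x_s)+\frac{z_s(x_s)}{\Pi(X_{A_s}=x_{A_s})}\sum_{t\in A_s}\beta_{s,t}\,z_t(x_t)\prod_{u\in A_s\setminus\{t\}}\hat\pi_u(x_u),
\end{equation}
where $z_s(x)=\tilde\pi_s(x)(x-\mu_{\tilde\pi_s})/\sigma^2_{\tilde\pi_s}$, and $\hat\pi_s,\tilde\pi_s$ are auxiliary pmfs, the latter with mean $\mu_{\tilde\pi_s}$ and variance $\sigma^2_{\tilde\pi_s}$. Take uniform marginals on $\{-1,1\}$ and $\beta_{s,t}\equiv b>0$, and put $n=|A_s|\ge1$. Then $z_s(x)=x/2$ for every choice of $\tilde\pi_s$. If \eqref{eq:WKN} defines probabilities, it follows that for every function $\psi$
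\[
E[X_s\psi(X_{A_s})]=b\sum_{t\in A_s}\hat E[\nabla_t\psi],\qquad
\nabla_t\psi=\tfrac12\bigl(\psi|_{x_t=1}-\psi|_{x_t=-1}\bigr),
\]
where $\hat E$ is expectation under $\bigotimes_u\hat\pi_u$. Let $\psi$ be $\sum_{u\in A_s}(x_u-\hat Ex_u)/(4\sqrt n)$, truncated to $[-1,1]$. Then $\nabla_t\psi\ge0$, and $\nabla_t\psi=1/(4\sqrt n)$ when $|\sum_{u\ne t}(x_u-\hat Ex_u)|\le2\sqrt n$. This event has probability at least $3/4$ by Chebyshev's inequality. Hence $b\le16/(3\sqrt n)$, whatever auxiliary pmfs are used.

So \eqref{eq:WKN} requires $b=O(1/\ell)$ on a large plane image with $\partial_\ell$, and $b=O(N^{-1/2})$ when all sites are neighbors. Our propositions cover every $b<1$, because equal states attain $b=1$.
\end{examp}

\section{Algorithm for Simulating Random Fields on Lattices}\label{se:algorithm}

We outline the procedure behind Proposition \ref{prop:lattice}; its ingredients are defined precisely in the Appendix. The lattice is covered by overlapping boxes $Q_u$ of side $3L\le R$, whose first corners are spaced $L$ apart. On each box we solve the linear program for a pmf attaining $\beta$, adjust it by \eqref{eq:inflate} and reduce its support. A latent variable $\omega_u$ selects one configuration of this pmf and a random sub-box of $Q_u$, called its territory. The $L$ consecutive sites that start at the first corner of $Q_u$ form its host $H_u$.

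For each site $s$ in raster order:
\begin{enumerate}
\item If $s$ already has a state, go to the next site. Otherwise, for each box $Q_u\ni s$ whose host has been filled, read $\omega_u$ from the states on $H_u$.
\item If $s$ is the first site of a host $H_v$, draw $\omega_v$. Then fill $H_v$ by the procedure of Lemma \ref{lem:latent}, so that its states encode $\omega_v$.
\item If $s$ lies in no host, find the first territory containing $s$. With probability $1-\eps/4$ copy the state at $s$ of the corresponding configuration, and otherwise draw from $\pi_s$.
\end{enumerate}

\begin{rem}
The pass itself is cheap. However, each linear program has up to $d^{(3L)^D}$ variables, so the constant in the preparation time is very large, and we make no claim of practicality for small $\eps$. Proposition \ref{prop:main} is an existence result whose proof starts from a pmf attaining $\beta$. On general spaces it is NP-hard even to decide attainability \cite{Pitowsky}.
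\end{rem}

\section{Applications}\label{se:applications}

\subsection{Fields fitted to data}
Suppose that the marginals and covariances are computed from one collection of training configurations, in which every state occurs at every site. The empirical distribution attains them. Both propositions therefore apply for every $\eps\in(0,1)$, and no further condition has to be checked.

\subsection{Testing a specification}
Suppose that $\beta$ is prescribed on a lattice and is not known to be attainable. If one of the linear programs in Section \ref{se:algorithm} has no solution, then $\beta$ is not attainable. Otherwise the construction goes through. Thus in linear time we either refute $\beta$ or obtain an exact simulator for $(1-\eps)\beta$.

\section{Constraints on One Pass Simulation}\label{se:constraints}

We now show that the orders $\log\Delta$ and $1/\eps$ in \eqref{eq:size}, and the order $1/\eps$ of the radius $R$, cannot be improved. In this section all marginals are uniform on $\{-1,1\}$ and $0\le\eps<1$. A \emph{solution} is a one pass simulatable pmf with these marginals and with covariances $(1-\eps)\beta$. It need not be strictly positive.

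\begin{prop}\label{prop:lower}\leavevmode
\begin{enumerate}
\item On $\Delta+1$ mutually neighboring sites there is an attainable $\beta$ for which every solution, in every order, has a base set of at least $\log_2(\Delta/2)$ sites.
\item For each even $n\ge2$ there are a space with $N=2n+2$ and $\Delta=5$, an order and an attainable $\beta$ for which every solution in that order has a base set of at least $n/2-4\eps n^2$ sites. If $0<\eps\le1/32$, this is at least $1/(128\eps)$ for a suitable $n$.
\item For each $R\in\mathbb N$ with $2R\eps<1$ there is an attainable $\beta$ on the $(R+2)\times2$ image with $\partial_1$ for which no solution in the raster order has $A_s\subseteq\partial_R(s)$ for all $s$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Here $N=\Delta+1$. The pmf $2^{-N}(1+\sum_{\{s,t\}}\beta_{s,t}x_sx_t)$ attains every $\beta$ with $\sum|\beta_{s,t}|\le1$. So the attainable set has positive volume in $\mathbb R^{N\Delta/2}$. Fix an order and base sets of size at most $k$. By \eqref{eq:factor} the covariances are polynomials in at most $N2^k$ parameters, so they fill a null set if $2^k<\Delta/2$. There are only finitely many orders and choices of base sets.

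(2) The sites are $v_0,\dots,v_n,w_n,\dots,w_0$, in this order, with states $V_i,W_i$. Two distinct sites are neighbors if their indices differ by at most one, and $v_0,v_n$ are neighbors as well. Let $U$ be a uniform sign and let $J$ be independent and uniform on $\{1,\dots,n\}$. Put $V_i=-U$ if $J\le i$, put $W_i=-U$ if $J\le i$ and $J$ is odd, and give all other sites the state $U$. Let $\beta$ be the covariances of this distribution. Under it, the forms
\begin{equation}\label{eq:forms}
W_0-V_0,\qquad W_i-W_{i-1}\ \ (i\ge2\text{ even}),\qquad W_i-W_{i-1}-V_i+V_{i-1}\ \ (i\text{ odd})
\end{equation}
all vanish.

Let $\Pi$ be a solution. Each form involves mutual neighbors only, so its mean square under $\Pi$ is $\eps$ times its number of terms. Its values are even integers. Hence the event $B$ that some form is nonzero has $\Pi(B)\le\eps(1/2+n/4+n/2)\le\eps n$.

The number $T=\sum_{i=1}^n1\{V_{i-1}\ne V_i\}+1\{V_0=V_n\}$ is always odd, and $ET=1-\eps+\eps(n+1)/2$. Put $b_j=\Pi(V_{j-1}=1,V_j=-1,T\ge3)$. Then
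\[
\sum_jb_j\le E[T;T\ge3]\le\tfrac32E[T-1]\le\tfrac34\eps n .
\]
Let $G_j$ be the event that $V_i=1$ for $i<j$ and $V_i=-1$ for $i\ge j$. Since
\[
\Pi(V_{j-1}=1,V_j=-1)=\tfrac14\bigl(1-(1-\eps)(1-2/n)\bigr)\ge\frac1{2n},
\]
we have $\Pi(G_j)\ge1/(2n)-b_j$. On $G_j\setminus B$, summing \eqref{eq:forms} gives $W_n=(-1)^j$.

If $j$ is odd and $v_j\notin A_{w_n}$, then $W_n$ has the same conditional law on $G_j$ as on $G_{j+1}$. Consequently
\[
\Pi\bigl(B\cap(G_j\cup G_{j+1})\bigr)\ge\min\{\Pi(G_j),\Pi(G_{j+1})\}\ge\frac1{2n}-b_j-b_{j+1}.
\]
Summing over these $j$ gives $\eps n\ge(n/2-|A_{w_n}|)/(2n)-3\eps n/4$, which implies the bound. For the last assertion take an even $n$ between $1/(32\eps)$ and $1/(16\eps)$.

(3) Give the sites $(1,0),\dots,(R,0)$ one common uniform sign, and give all other sites a second, independent one. Let $\beta$ be the resulting covariances, and suppose that $\Pi$ is a solution with $A_s\subseteq\partial_R(s)$. Put $a=(0,0)$, $b=(R+1,0)$ and $Z=(X_{(1,0)},\dots,X_{(R,0)})$.

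The two states on an edge with $\beta_{s,t}=1$ differ with probability $\eps/2$. So $Z$ is nonconstant with probability at most $(R-1)\eps/2$, and the path $a,(1,1),\dots,(R,1),b$ shows that $\Pi(X_a\ne X_b)\le(R+1)\eps/2$. The signs $X_a$ and $X_{(1,0)}$ are uncorrelated, hence independent. Since $a\notin A_b$, the states $X_a$ and $X_b$ are conditionally independent given $Z$. Therefore
\[
\frac{(R+1)\eps}2\ge\Pi(X_a\ne X_b)\ge\sum_{\sigma=\pm1}\ \min_{x=\pm1}\Pi(X_a=x,\ Z\equiv\sigma)\ge\frac12-\frac{(R-1)\eps}2,
\]
which contradicts $2R\eps<1$.
\end{proof}

\begin{rem}
Part (1) shows that \eqref{eq:size} has the right order in $\Delta$ for fixed $\eps$, and part (2) that it has the right order in $\eps$ for fixed $\Delta\ge5$. We have not determined the optimal joint dependence on $\Delta$ and $\eps$, nor the optimal dependence on $p$.
\end{rem}

\section{The Appendix}\label{se:appendix}

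Throughout the proofs we put
\[
\eta=\frac\eps4,\qquad\lambda=\frac{1-\eps}{(1-\eta)^2}\le1-\frac\eps2 .
\]
Let $m$ be the power of two with $8/(\eps p)<m\le16/(\eps p)$, and let $\F$ be the group $(\mathbb Z/2\mathbb Z)^{\log_2m}$. Then $m>16$, $m\ge d+1$ and $\eta p>2/m$. We number the states at each site $s$ by $1,\dots,|\mathbf X_s|$ and identify states with their numbers when convenient.

\subsection{Storing latent variables in the field}

The first lemma says that $3m$ sites can carry any element of $\F$ without any effect on their one- and two-site laws.

\begin{lem}\label{lem:store}
Let $H\subseteq S$ have $3m$ sites. There is a map $\phi:\mathcal X_H\to\F$ with the following property. For every $w\in\F$ and all pmfs $\nu_s\ge\eta\pi_s$, $s\in H$, there is a pmf on $\mathcal X_H$ with support exactly $\phi^{-1}(w)$ under which the states are pairwise independent with marginals $\nu_s$.
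\end{lem}

\begin{proof}
Put $\gamma=1/8-1/(2m)$. Choose a size $1$, $3$ or $5$ with probabilities $1/2+\gamma$, $1/2-2\gamma$ and $\gamma$, and let $Z$ be a uniformly chosen subset of $\F$ of that size. Then $E|Z|=2$ and $E[|Z|(|Z|-1)]=4(m-1)/m$. So the events $\{v\in Z\}$, $v\in\F$, have probability $2/m$ and are pairwise independent. Translation by $v$ preserves the law of $Z$, and it adds $v$ to the sum of the elements of $Z$ because $|Z|$ is odd. That sum is therefore uniform on $\F$.

Label the sites $s\in H$ by the pairs $(k_s,v_s)\in\{1,2,3\}\times\F$, and let $\phi(x)$ be the sum of $v_s$ over the sites with $x_s=1$. Since $\eta p\le\nu_s(1)\le1-\eta p$, the numbers $q_s=(\nu_s(1)-2/m)/(1-4/m)$ lie in $(0,1)$. Draw independent bits $\xi'_s$ with means $q_s$. Given these, draw three independent copies $Z_1,Z_2,Z_3$ of $Z$, conditioned on their three sums adding up to $w+\sum_s\xi'_sv_s$. Let
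\[
\xi_s=\xi'_s+1\{v_s\in Z_{k_s}\}\pmod 2 .
\]
Then $\sum_s\xi_sv_s=w$.

Each of the three sums is uniform, so the conditioning does not change the joint law of any two of the sets, whatever $\xi'$ is. Hence the $\xi_s$ are pairwise independent, with means $q_s(1-2/m)+(1-q_s)2/m=\nu_s(1)$. Put $X_s=1$ if $\xi_s=1$. Otherwise draw $X_s$ independently from $\nu_s$ conditioned on not being $1$. This gives the required one- and two-site laws. Every $\xi'$ has positive probability, so every $\xi$ with $\sum_s\xi_sv_s=w$ has too, and the support is $\phi^{-1}(w)$.
\end{proof}

\begin{defn}\label{def:scheme}
Fix an order of $S$. A \textbf{latent scheme} consists of the following.
\begin{enumerate}
\item Finitely many variables $\omega_j\in\F^{h_j}$ with joint pmf $\prod_j\kappa_j(\omega_j\mid\omega_{P_j})$, where the $\kappa_j$ are strictly positive conditional pmfs and $j\notin P_j$.
\item States $Y_s$, $s\in S$, which are independent given $\omega$, with conditional pmfs $\rho_s(\cdot\mid\omega_{I_s})$.
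\item Disjoint sets $H_j\subseteq S$ of $3mh_j$ sites, called \textbf{hosts}.
\end{enumerate}
Put $\bar P_j=(P_j\cup\bigcup_{s\in H_j}I_s)\setminus\{j\}$. We require that all of $H_i$ precede all of $H_j$ when $i\in\bar P_j$, and that all of $H_i$ precede $s$ when $s$ lies in no host and $i\in I_s$.
\end{defn}

\begin{lem}\label{lem:latent}
Suppose that $Y$ comes from a latent scheme and has marginals $\{\pi_s\}$. Then there is a random field $\Pi$ with these marginals such that, for all $s\ne t$,
\begin{equation}\label{eq:shrink}
\Pi_{s,t}-\pi_s\otimes\pi_t=(1-\eta)^2\bigl(\mathrm{Law}(Y_s,Y_t)-\pi_s\otimes\pi_t\bigr).
\end{equation}
It is one pass simulatable, with $A_s\subseteq H_j\cup\bigcup_{i\in\bar P_j}H_i$ for $s\in H_j$, and $A_s=\bigcup_{i\in I_s}H_i$ for $s$ in no host.
\end{lem}

\begin{proof}
Draw $\omega$ and put $\nu_s=(1-\eta)\rho_s(\cdot\mid\omega_{I_s})+\eta\pi_s$. Split each $H_j$ into $h_j$ fixed groups of $3m$ sites. Draw the states in the $k$th group by Lemma \ref{lem:store}, with $w$ the $k$th coordinate of $\omega_j$. Draw the state at each site $s$ outside the hosts from $\nu_s$. Make all these draws independently given $\omega$, and let $\Pi$ be the law of the resulting configuration. Then $\Pi_{s,t}=E[\nu_s\otimes\nu_t]$, which gives the marginals and \eqref{eq:shrink}.

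By construction $\omega_j=\phi_j(X_{H_j})$ for a fixed map $\phi_j$. Thus only one value of $\omega$ can produce a configuration $x$, namely $w_j=\phi_j(x_{H_j})$, and
\[
\Pi(x)=\prod_j\Bigl[\kappa_j(w_j\mid w_{P_j})\,\Lambda_j(x_{H_j}\mid w_j,w_{\bar P_j})\Bigr]\prod_{s\notin\bigcup_jH_j}\nu_s(x_s\mid w_{I_s}),
\]
where $\Lambda_j$ is the conditional pmf of $X_{H_j}$ given $\omega$. Its support is $\phi_j^{-1}(w_j)$. Hence, for fixed states on the hosts $H_i$, $i\in\bar P_j$, the $j$th bracket is a strictly positive pmf in $x_{H_j}$. Factor it by the multiplication rule along the order of $H_j$. Then $\Pi$ is a product of strictly positive conditional pmfs, one for each site, each depending only on earlier sites in the stated set. This is \eqref{eq:factor}.
\end{proof}

\subsection{From approximate to exact laws}

\begin{lem}\label{lem:exact}
Let $\mu$ have marginals $\{\pi_s\}$, and put $\delta=\eps p^4/(48\Delta^2)$. Let $\mu^\circ$ be a pmf on $\mathcal X_S$ such that, on every edge, all entries of $\mu^\circ_{s,t}-\mu_{s,t}$ are at most $\delta$ in absolute value. Then there are a variable $\theta$, uniform on $4\Delta^2d$ points, and states $W_s$, independent given $\theta$, such that the mixture $\lambda\mu^\circ+(1-\lambda)\mathrm{Law}(W)$ has the law $\lambda\mu_{s,t}+(1-\lambda)\pi_s\otimes\pi_t$ on every edge.
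\end{lem}

\begin{proof}
Put $K=2\Delta^2$ and $\alpha=2\delta/\eps=p^4/(12K)$, and orient each edge. Define
\[
e_{s,t}=\frac\lambda{1-\lambda}(\mu_{s,t}-\mu^\circ_{s,t}),\qquad
e_s=\frac\lambda{1-\lambda}(\pi_s-\mu^\circ_s),\qquad w_s=\pi_s+e_s .
\]
We need $(W_s,W_t)$ to have the law $\pi_s\otimes\pi_t+e_{s,t}$. The entries of $e_{s,t}$ are bounded by $\alpha$, and its margins are $e_s$ and $e_t$. Thus $|e_s|\le d\alpha\le p/2$, and $w_s$ is a pmf with all entries at least $p/2$. The matrix
\[
\Gamma_{s,t}=\pi_s\otimes\pi_t+e_{s,t}-w_s\otimes w_t=e_{s,t}-e_s\otimes\pi_t-w_s\otimes e_t
\]
has zero row and column sums, and its entries are bounded by $3d\alpha$.

Color the edges with $K$ colors so that two edges of the same color neither share a site nor are joined by an edge. A greedy coloring does this, since each edge conflicts with at most $2\Delta(\Delta-1)$ others. Let $\theta=(c,a,\sigma)$ be uniform on $\{1,\dots,K\}\times\{1,\dots,d\}\times\{-1,1\}$. For each oriented edge $(s,t)$ of color $c$ with $a\le|\mathbf X_s|$, give $W_s$ and $W_t$ the conditional pmfs
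\[
w_s+\sigma\frac p2(\mathbf 1_a-\mathbf 1_1)\qquad\text{and}\qquad w_t+\sigma\frac{2Kd}p\,\Gamma_{s,t}(a,\cdot),
\]
where $\mathbf 1_a$ is the unit mass at $a$. These are pmfs because $6Kd^2\alpha/p\le p/2$. Give every other site $u$ the pmf $w_u$.

Fix an edge $(s,t)$. If $c$ is not its color, then at most one of its two sites is perturbed, and averaging over $\sigma$ gives $w_s\otimes w_t$. Averaging over all of $\theta$ therefore gives
\[
w_s\otimes w_t+\sum_a(\mathbf 1_a-\mathbf 1_1)\otimes\Gamma_{s,t}(a,\cdot)=w_s\otimes w_t+\Gamma_{s,t},
\]
as required.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}

Let $\mu$ attain $\beta$. With $\delta$ as in Lemma \ref{lem:exact}, put
\[
L=\lceil4/\delta\rceil,\qquad h=\lceil6\log L/\log m\rceil .
\]
Then $L\ge3072$, and each of $3m$, $\Delta+1$, $4d^2$, $4\Delta^2d$ and $h$ is at most $L$. Also $L\le\Delta^2m^4$, so that
\[
3m(h+4)\le\frac{48}{\eps p}\Bigl(29+12\,\frac{\log\Delta}{\log m}\Bigr).
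\]
It therefore suffices to obtain base sets of at most $3m(h+4)$ sites. If $N\le3mh$, take $\Pi=(1-\eps)\mu+\eps\bigotimes_s\pi_s$ with the whole past as base set. From now on $N>3mh$. Let $S_n$ be the set of the first $\min(2^n,N)$ sites, and put $n_0=L^2$.

\medskip\noindent\emph{Step 1: samples of increasing size.}
For $i\ge0$ put
\[
L_i=2^iL,\qquad a_i=2^iL^2,\qquad M_i=2^iL^4,
\]
and draw independent configurations $y^{i,1},\dots,y^{i,M_i}$ from $\mu$. Call an edge $\{s,t\}$ \emph{$i$-bad} if its empirical law in the $i$th sample differs from $\mu_{s,t}$ by more than $1/L$ in some entry. By Hoeffding's inequality \cite{Hoeffding}, a frequency in $M$ independent trials differs from its mean by more than $x$ with probability at most $2e^{-2Mx^2}$. So an edge is $i$-bad with probability at most $2d^2e^{-2a_i}$.

Let $\varrho_i(s)$ be the minimum of $L_i$ and the graph distance from $s$ to the set of endpoints of $i$-bad edges. The \emph{depth} of $s$ is the least $i$ with $\varrho_i(s)=L_i$. At most $(\Delta+1)^{L_i}$ edges have an endpoint at distance less than $L_i$ from $s$. Hence
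\begin{equation}\label{eq:depth}
P(\text{the depth of }s\text{ exceeds }i)\le L^{L_i+1}e^{-2a_i}\le e^{-a_i}.
\end{equation}

For $n\ge n_0$, let $i(n)$ be the least $i\ge0$ with $a_i\ge n$, and let $j(n)$ be the least $i\ge0$ with $a_i\ge10\ln n$. Consider the statements:
\begin{enumerate}
\item[(a)] every site of $S_n$ has depth at most $i(n)$;
\item[(b)] at most $2^nn^{-8}$ sites of $S_n$ have depth greater than $j(n)$.
\end{enumerate}
By \eqref{eq:depth} and Markov's inequality, they fail with probabilities at most $(2/e)^n$ and $n^{-2}$. The sum of these bounds over $n\ge n_0$ is less than $1$. We fix samples for which (a) and (b) hold for all $n\ge n_0$. In particular all depths are finite, and all sites of $S_{n_0}$ have depth $0$.

\medskip\noindent\emph{Step 2: an approximate field.}
Let $\zeta_i=(J_i,r_i)$, $i\ge0$, be independent and uniform on $\{1,\dots,M_i\}\times\{0,\dots,L_i-1\}$. Define
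\[
f_{s,i}(J,r)=\begin{cases}y^{i,J}_s&\text{if }\varrho_i(s)>r,\\ \text{blank}&\text{otherwise.}\end{cases}
\]
Let $Y^*_s$ be the first entry of $f_{s,0}(\zeta_0),f_{s,1}(\zeta_1),\dots$ that is not blank. Its index is at most the depth of $s$.

On an edge $\{s,t\}$ we have $|\varrho_i(s)-\varrho_i(t)|\le1$. So the probability that exactly one of $f_{s,i}(\zeta_i)$ and $f_{t,i}(\zeta_i)$ is blank is at most $1/L_i$. Thus, outside an event of probability at most $2/L$ that is determined by $(r_i)$, the two sites use the same sample $i$. In that case $\varrho_i(s)>0$, so the edge is not $i$-bad, and given $(r_i)$ the pair $(Y_s^*,Y_t^*)$ has the empirical law of that sample. Hence the law of $(Y^*_s,Y^*_t)$ is within $3/L$ of $\mu_{s,t}$ in every entry.

\medskip\noindent\emph{Step 3: there are few types.}
The \emph{type} of a site $s$ of depth $i$ is the list of functions $(f_{s,0},\dots,f_{s,i})$. We write $f_{\tau,k}$ for the members of a type $\tau$. Let $T_n$ be the number of types of positive depth that occur in $S_n$. We claim that
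\begin{equation}\label{eq:types}
T_n+1\le2^{n+1}n^{-8}\qquad(n\ge n_0).
\end{equation}
The type of a site of depth at most $i$ is determined by the numbers $\varrho_k(s)$ and $y_s^{k,J}$ with $k\le i$. So the number of such types is at most
\[
\prod_{k=0}^i(L_k+1)d^{M_k}\le(2d)^{2M_i}\le2^{LM_i}=2^{L^3a_i}.
\]
If $j(n)\ge1$, then $L^2<10\ln n$ and $a_{j(n)}<20\ln n$. Since $n\ge3072^2$, this gives $L^3a_{j(n)}\le640(\ln n)^{5/2}\le n/2$, and (b) yields $T_n\le2^nn^{-8}+2^{n/2}$. If $j(n)=0$, then (b) alone yields $T_n\le2^nn^{-8}$. In both cases \eqref{eq:types} follows.

\medskip\noindent\emph{Step 4: the latent variables.}
Number the possible values of each $\zeta_i$. List the pairs $(i,z)$, where $i\ge1$ and $z$ is a value of $\zeta_i$, by increasing $i$ and then increasing $z$, as $(i_1,z_1),(i_2,z_2),\dots$. Put
\[
c_k=\mathrm{sign}(\zeta_{i_k}-z_k)\in\{-1,0,1\}.
\]
The sequence $(c_k)$ is a Markov chain. Indeed, if $i_k\ne i_{k-1}$, then $c_k$ is independent of the past. If $i_k=i_{k-1}$, then $c_{k-1}\le0$ forces $c_k=-1$, while $c_{k-1}=1$ determines all earlier terms that involve $\zeta_{i_k}$.

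For a type $\tau$ of positive depth, let $k(\tau)$ be the number of listed pairs $(i,z)$ with $i$ at most that depth. Put $g_{\tau,0}=f_{\tau,0}(\zeta_0)$ and, for $1\le k\le k(\tau)$,
\[
g_{\tau,k}=\begin{cases}f_{\tau,i_k}(z_k)&\text{if $g_{\tau,k-1}$ is blank and }c_k=0,\\ g_{\tau,k-1}&\text{otherwise.}\end{cases}
\]
Then $g_{\tau,k(\tau)}=Y^*_s$ for every site $s$ of type $\tau$. If $\tau$ occurs in $S_n$, where $n\ge n_0$, then (a) and $2^{i(n)}\le2n/L^2$ give
\begin{equation}\label{eq:length}
k(\tau)\le\sum_{i=1}^{i(n)}4^iL^5\le\tfrac{16}3\,n^2L\le n^3 .
\end{equation}
The \emph{cells} are the variables $g_{\tau,k}$ with $1\le k\le k(\tau)$, for the types that occur in $S$, and the $c_k$ on which they depend. Call $g_{\tau,k(\tau)}$ the \emph{final cell} of $\tau$. Each cell is generated from at most two other cells and possibly $\zeta_0$. It takes at most $d+1\le m$ values, which we regard as elements of $\F$.

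We add a \emph{root} variable $\omega_0$. With probability $\lambda$ it carries a uniform value of $\zeta_0$, and with probability $1-\lambda$ it carries a uniform value of the variable $\theta$ of Lemma \ref{lem:exact}. In the second case all $g_{\tau,0}$ are taken to be blank. There are $L^5+4\Delta^2d\le L^6\le m^h$ possibilities. We partition $\F^h$ into that many nonempty classes and spread the probability of each possibility evenly over its class. Then $\omega_0$ has a strictly positive pmf on $\F^h$.

To make the other conditional pmfs strictly positive, extend the rule for each cell arbitrarily to all arguments in $\F$. Then let each cell, independently and with a small positive probability, take a uniform value in $\F$ instead of following its rule. Choose this probability so that all cells follow their rules with probability at least $1-1/L$.

Suppose that the root carries $\zeta_0$. Put $Y_s=f_{s,0}(\zeta_0)$ if $s$ has depth $0$. Otherwise let $Y_s$ be the state named by the final cell of its type, or state $1$ if that cell names no state of $s$. By Step 2, the conditional law $\mu^\circ$ of $Y$ in this case is within $4/L\le\delta$ of $\mu$ in every entry on every edge. If the root carries $\theta$, put $Y=W$, with $W$ given by Lemma \ref{lem:exact} for this $\mu^\circ$. Then
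\begin{equation}\label{eq:Y}
\mathrm{Law}(Y_s,Y_t)=\lambda\mu_{s,t}+(1-\lambda)\pi_s\otimes\pi_t\qquad\text{on every edge.}
\end{equation}
In particular $Y$ has marginals $\{\pi_s\}$. The set $I_s$ consists of the root and, if $s$ has positive depth, the final cell of its type. The set $P_j$ of a cell contains at most two cells, and possibly the root.

\medskip\noindent\emph{Step 5: the hosts.}
The host $H_0$ of the root consists of the first $3mh\le L^2$ sites. These lie in $S_{n_0-1}$ and have depth $0$.

The cells are placed in stages $n=n_0+1,n_0+2,\dots$, for as long as $2^{n-1}<N$. At stage $n$ we place every cell that is needed for a type occurring in $S_n$ and has no host yet. We use the $2^{n-2}$ sites of $S_{n-1}\setminus S_{n-2}$. Cut them into $n^3+1$ consecutive intervals, each of at least $2^{n-4}n^{-3}$ sites. By \eqref{eq:types} and $192m\le n^5$, each interval has at least $6m(T_n+1)$ sites.

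The set $I_s$ takes at most $T_n+1$ values on an interval. Divide the sites that share a value into groups of $3m$, discarding fewer than $3m$ sites for each value. At least $T_n+1$ groups remain in each interval. Host $c_k$ on a group in interval $k$, and host $g_{\tau,k}$ on a group in interval $k+1$, using a different group for each cell. There are enough intervals by \eqref{eq:length}, and each of them receives at most $T_n+1$ cells.

We check the requirements of Definition \ref{def:scheme}. The host $H_0$ precedes all other sites, and $\bar P_0=\emptyset$. The cells from which a given cell is generated are hosted in an earlier interval or at an earlier stage. A site of $S_n\setminus S_{n-1}$ with positive depth has $n>n_0$, and its final cell is hosted inside $S_{n-1}$. That host therefore precedes all of $S_n\setminus S_{n-1}$, including any host to which the site belongs. So we have a latent scheme.

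Since $I_s$ is constant on each host, every $\bar P_j$ contains at most three cells besides the root. Lemma \ref{lem:latent} now gives a random field whose base sets have at most $3m(h+4)$ sites. By \eqref{eq:shrink}, \eqref{eq:Y} and $(1-\eta)^2\lambda=1-\eps$, it satisfies $\Pi_{s,t}=(1-\eps)\mu_{s,t}+\eps\,\pi_s\otimes\pi_t$ on every edge. \qed

\subsection{Proof of Proposition \ref{prop:lattice}}

Put $\Delta=(2\ell+1)^D$ and $K=2\Delta$. Choose a multiple $c$ of $3$, depending only on $D$ and $\ell$, such that
\begin{equation}\label{eq:c}
c\ge3^DD\ell K\qquad\text{and}\qquad2^{c/3-D-2}\ge3^Dc^{D+1}\Delta .
\end{equation}
In this proof $L=cm$ and $C=48c$, so that $3L\le R$ and $L>4c/\eta$. If $N<L$, then some $\mu$ attains $\beta$ on $S$, and $(1-\eps)\mu+\eps\bigotimes_s\pi_s$ has all the required properties. Assume that $N\ge L$.

\medskip\noindent\emph{Step 1: boxes and hosts.}
Let $u$ range over the integer vectors with $0\le u_i<\max(\lfloor n_i/L\rfloor,1)$. Put
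\[
Q_u=S\cap\bigl(Lu+[0,3L)^D\bigr),\qquad I_s=\{u:s\in Q_u\},
\]
so that $|I_s|\le3^D$. Let $H_u$ consist of $L$ consecutive sites in raster order, starting at $Lu$.

These sites exist and lie in $Lu+[0,L)^D$. This is clear if all $n_i<L$, since then $u=0$. Otherwise let $i$ be the first coordinate with $n_i\ge L$. The earlier coordinates always lie in $[0,L)$. Since $Lu_i+L\le n_i$, the $i$th coordinate increases by less than $L$ along the run, and the later coordinates do not change. It follows that the $H_u$ are disjoint, and that $I_s$ is constant on $H_u$ and contains $u$ there.

\medskip\noindent\emph{Step 2: a random partition.}
Let the $r_u$ be independent and uniform on $\{0,\dots,L-1\}$. The \emph{territory} of $u$ is the set of sites whose $i$th coordinate, for each $i$, lies in
\[
[0,\,2L+r_u)\ \text{ if }u_i=0,\qquad[Lu_i+r_u,\,Lu_i+2L+r_u)\ \text{ if }u_i\ge1 .
\]
It is contained in $Q_u$. These intervals always contain $[0,2L)$ and $[L(u_i+1),L(u_i+2))$ respectively, so the territories cover $S$. Let $u(s)$ be the first $u$, in raster order, whose territory contains $s$.

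For an edge put $q_{s,t}=P(u(s)=u(t))$. If $u(s)\ne u(t)$, then the territory of some $u\in I_s\cup I_t$ contains exactly one of $s,t$, so one of its $2D$ faces separates them. A given face does so for at most $\ell$ values of $r_u$. By \eqref{eq:c},
\begin{equation}\label{eq:cut}
1-q_{s,t}\le\frac{4\cdot3^DD\ell}L\le\frac\eta K .
\end{equation}

\medskip\noindent\emph{Step 3: compensating for the cuts.}
Let $\mu^u$ attain $\beta$ on $Q_u$, and put
\[
b_{s,t}=\frac{\lambda(1-q_{s,t})}{(1-\lambda)q_{s,t}} .
\]
Since $q_{s,t}\ge1-\eta\ge\lambda$, \eqref{eq:cut} gives $0\le b_{s,t}\le1/K$. Color the edges inside $Q_u$ greedily with $K$ colors, so that edges of the same color are disjoint. Define a pmf $\tilde\mu^u$ on $\mathcal X_{Q_u}$ as follows. Choose a color uniformly. Independently, give each edge $\{s,t\}$ of that color the law $Kb_{s,t}\,\mu^u_{s,t}+(1-Kb_{s,t})\,\pi_s\otimes\pi_t$, and give each remaining site $s$ the law $\pi_s$. Then $\tilde\mu^u$ has covariance $b_{s,t}\beta_{s,t}$ on each edge. Therefore
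\begin{equation}\label{eq:inflate}
\lambda\mu^u+(1-\lambda)\tilde\mu^u
\end{equation}
has marginals $\pi_s$ and covariances $\lambda\beta_{s,t}/q_{s,t}$.

Having these marginals and covariances amounts to at most $(3L)^D(d+\Delta)$ linear equations for a nonnegative vector. A basic solution $\bar\mu^u$ of this system is a pmf with at most that many atoms. Draw configurations $y^u$ from $\bar\mu^u$, independently of each other and of the $r_u$, and put $Y_s=y_s^{u(s)}$. Given $(r_u)$, each $Y_s$ has law $\pi_s$, and $Y_s,Y_t$ are independent if $u(s)\ne u(t)$. Hence $\mathrm{cov}(Y_s,Y_t)=\lambda\beta_{s,t}$ on every edge.

\medskip\noindent\emph{Step 4: the latent scheme.}
By \eqref{eq:c}, the number of values of $(r_u,y^u)$ is at most
\[
L(3L)^D(d+\Delta)\le3^Dc^{D+1}\Delta\,m^{D+2}\le m^{c/3}.
\]
As with the root above, we code this pair by a variable $\omega_u$ with a strictly positive pmf on $\F^{c/3}$. The $\omega_u$ are independent, $Y_s$ is a function of $\omega_{I_s}$, and $|H_u|=L=3m\cdot c/3$.

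If $u\in I_s$, then $Lu\le s$ in every coordinate, so $H_u$ starts no later than $s$. The hosts are disjoint runs of consecutive sites. Hence, unless $s\in H_u$, all of $H_u$ precedes $s$ and any host containing $s$. So we have a latent scheme, and Lemma \ref{lem:latent} gives a random field $\Pi$ with marginals $\{\pi_s\}$ and covariances $(1-\eta)^2\lambda\beta=(1-\eps)\beta$.

It remains to verify the four properties. The base set of $s$ is contained in $\bigcup_{u\in I_s}H_u$. This set has at most $3^DL\le3^{D-1}R$ sites, and together with $s$ it lies in the cube $\prod_i[L(\lfloor s_i/L\rfloor-2),\,L(\lfloor s_i/L\rfloor+1))$ of side $3L$. This proves (1). Each factor in \eqref{eq:factor} is thus positive and involves only sites that are mutual neighbors for $\partial_R$, which proves (2).

In the construction of Lemma \ref{lem:latent}, $X_s$ is a function of $\omega_{I_s}$ and of independent randomness attached to $s$ or to its host. Sites at distance greater than $R$ have disjoint sets $I_s$ and do not share a host. This proves (3).

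Finally, there are at most $N$ boxes. Each of $\mu^u$ and $\bar\mu^u$ solves a linear program whose size is bounded in terms of $D,\ell,\eps,p$. Each $q_{s,t}$, and each conditional probability in \eqref{eq:factor}, is obtained from boundedly many of these data by a bounded number of arithmetic operations. This proves (4). \qed

\end{document}
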